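# Adaptive Learning Control of Invertible Non-affine Systems with Logarithmically Many Failed Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations an uncertain discrete-time non-affine system must fail before it tracks arbitrary bounded, iteration-varying references. The system has $m$ inputs, $m$ measured outputs, and disturbances bounded by a known $w$. It belongs to a known class of continuous models, each uniformly invertible in the input. We impose no convexity, linear parameterization, known control direction, excitation, or growth condition.

For relative degree one and a class with an $\varepsilon$-net of $N$ models, we design a deterministic controller whose error exceeds $w+\varepsilon$ in at most $(m+1)\ln N$ iterations. In the maximum norm the count is $\log_2N$. For relative degree $\rho$, the threshold is multiplied by $1+L+\dots+L^{\rho-1}$, provided the models are $L$-Lipschitz in the state on a large enough ball. In the Euclidean and maximum norms, we find the exact worst-case count over $N$-model classes for deterministic controllers. It equals that of systems with a known additive input.

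Given known bounds on the system, we also turn any continuous predictor into a randomized controller that probes, in expectation, at most twice per large model error. Finally, $N-1$ failures can be unavoidable if invertibility is weakened to surjectivity, or if a disturbed system has one redundant input.

## I. Introduction

Iterative learning control (ILC) improves the execution of a finite-time task by using data from earlier attempts [2]. Adaptive ILC (AILC) learns a model of the system, and can therefore follow references that change between iterations [3].

Gao, Shen, and Tayebi [1] extended AILC to scalar non-affine systems with high relative degrees. Their controller estimates a linearly parameterized, globally Lipschitz model and solves it for the input. To keep this equation solvable, they assume that *every* parameter vector in a known ball has a non-vanishing input gain. They ask for more general feasibility conditions for multi-input systems, and for a relaxation of the Lipschitz condition.

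The gain assumption hides the main difficulty. Learning algorithms average models, and an average of invertible models can be singular or even constant. For linear systems, this singularity problem can be handled by modifying the estimate [4]. Recent certainty-equivalence designs for nonlinear parameterizations rely on being able to solve the estimated model for the input [5], [6].

One can instead try consistent models one after another. The mistake bounds of Ho *et al.* [7] are proportional to a packing number for general uncertainty sets, and inversely proportional to the robustness margin for convex ones. Muehlebach, He, and Jordan [8] obtain a logarithmic dependence on the number of models, for stochastic noise and under persistence of excitation. Both works treat broader objectives than tracking. In contrast, merely *predicting* a scalar output with $N$ models takes at most $\log_2N$ mistakes, whatever the models are [9]. This raises the question of whether tracking is harder than prediction when nothing is known about the input beyond invertibility.

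In the present work, we show that for square systems it is not, in the worst case. Invertibility is a statement about *pairs* of inputs, and two majorities always share a member. A majority vote of invertible models is therefore coarsely injective, and Borsuk's theorem makes it surjective. Consequently, some input either achieves the tracking goal or refutes a fixed fraction of the models.

The main contributions are the following:

- For any class of uniformly invertible models with known bounds, we reach the accuracy permitted by the disturbance, up to the net resolution, with a number of failures logarithmic in the covering number (Theorem 1). For finite classes and deterministic controllers, the count is exactly optimal in the worst case (Theorem 2).
- We reduce tracking to prediction by a two-point probing rule (Theorem 3). For relative degree one, or without disturbances, a gradient law then converges with no projection and no Lipschitz condition.
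- We show that feasibility alone does not suffice, and neither does a uniformly full-rank gain with more inputs than outputs (Theorem 4).

Several ideas are borrowed. The counting argument is the halving algorithm [9]. That short certificates of inconsistency give logarithmic bounds is known in query learning [10], [11]. Proposition 2 is a relative of the centerpoint theorem [12] and of the topological theorems on regression depth [13], [14]. Theorem 3 is in the spirit of the estimation-to-decisions principle [15]. To our knowledge, what is new is that invertible non-affine systems admit two-point certificates, together with the resulting bounds.

Section II states the problem, and Section III presents the design. Section IV analyzes it, and Section V gives explicit schemes. Section VI contains examples, and Section VII concludes.

*Notations*: $\|\cdot\|$ is a fixed norm on $\mathbb R^m$, and $\mathcal B(R)=\{u:\|u\|\le R\}$. The norm of a tuple of vectors is the largest norm of its entries. We set $h=2$ for the maximum norm and $h=m+1$ for any other norm. Finally, $(a)_+=\max\{a,0\}$.

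## II. Problem Formulation

Consider the repetitive system

$$
x_k(t+\rho)=F(X_k(t),u_k(t),t)+w_k(t),\tag{1}
$$

where $X_k(t)=(x_k(t+\rho-1),\dots,x_k(t))$ and $x_k(t),u_k(t),w_k(t)\in\mathbb R^m$. Here $t\in\{0,\dots,T-\rho\}$ is the time and $k\ge1$ is the iteration. When it selects $u_k(t)$, the controller knows the reference $r_k(t+\rho)$, the states up to time $\max\{t,\rho-1\}$, and all earlier data. The map $F$ is an unknown member of a known class $\mathcal F$.

Fix design constants $M,R,\Delta>0$, and put $\mathcal X=\{X:\|X\|\le M\}$ and $\mathcal U=\mathcal B(R)$.

**Definition 1.** A continuous map $P:\mathcal U\to\mathbb R^m$ is *admissible for $r$* of type A, with constant $d>0$, if

$$
\|P(u)-P(v)\|\ge d\|u-v\|\quad(u,v\in\mathcal U),\qquad \|P(0)-r\|\le dR-3\Delta.\tag{2}
$$

It is admissible for $r$ of type B if

$$
\|P(u)-P(-u)\|\ge\|P(u)+P(-u)-2r\|+4\Delta\quad(\|u\|=R).\tag{3}
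$$

One known type, with a known $d$ for type A, is fixed throughout.

**Assumption 1.** For every model $F'\in\mathcal F$, every $X\in\mathcal X$ and every $t$, the map $F'(X,\cdot,t)$ is admissible for all $r\in\mathcal B(\bar r)$.

**Assumption 2.** The disturbances satisfy $\|w_k(t)\|\le w$, where $w$ is known.

**Assumption 3.** The models are continuous in $(X,u)$. If $\rho\ge2$, they are $L$-Lipschitz in $X$ on $\mathcal X\times\mathcal U$.

**Assumption 4.** The references and the initial states $x_k(0),\dots,x_k(\rho-1)$ lie in $\mathcal B(\bar r)$, where $\bar r>0$ is known.

**Remark 1.** Suppose each model is $C^1$ in $u$ and the smallest singular value of its input Jacobian is at least $d$ everywhere. Hadamard's theorem [16] then gives the first inequality of (2) in the Euclidean norm. If the models are uniformly bounded on $\mathcal X\times\{0\}$, the second holds for all large $R$.

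For $m=1$, this is the gain condition of [1], but imposed only on models that could be the true system. The class $\mathcal F$ may be disconnected and may contain every control direction.

Type B allows non-invertible systems. It holds for $P=g+P_o$, with $g$ constant and $P_o$ odd, whenever $\|P_o(u)\|\ge\|g-r\|+2\Delta$ on the boundary of $\mathcal U$. Folds, dead zones and saturation inside $\mathcal U$ are then permitted.

*Objective*: Let $e_k(t)=x_k(t)-r_k(t)$. Iteration $k$ *fails at tolerance $E$* if $\|e_k(t)\|>E$ for some $t\in\{\rho,\dots,T\}$. We want both $E$ and the total number of failed iterations to be small, for all references, initial states and disturbances.

## III. Tracking Feasibility and AILC Design

### A. Tracking Feasibility Analysis

Let $G:\mathcal U\to\mathbb R^m$ be any continuous estimate of the input map. Two inputs $u',u''\in\mathcal U$, possibly equal, form a *separating pair* for $G$ and $r$ if every $P$ admissible for $r$ satisfies

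$$
\max\{\|P(u')-G(u')\|,\ \|P(u'')-G(u'')\|\}\ge\Delta .
$$

**Proposition 1.** *If $G(u)=r$ has no solution in $\mathcal U$, then there is a separating pair for $G$ and $r$.*

*Proof:* See Appendix A.

Taking $G=P$ shows that every admissible map attains $r$, so the tracking problem is feasible. More importantly, an estimate that cannot be solved for the input identifies two experiments, one of which must expose a large error in it.

### B. State Estimation

Let $\varepsilon\ge0$, and let $F_1,\dots,F_N\in\mathcal F$ be an $\varepsilon$-net. That is, every model in $\mathcal F$ is within $\varepsilon$ of some $F_i$, uniformly on $\mathcal X\times\mathcal U$ and in $t$. Define

$$
\Lambda=1+L+\dots+L^{\rho-1},\qquad E=\Lambda(w+\varepsilon),
$$

with $\Lambda=1$ when $\rho=1$.

As in [1], states that are not yet measured are obtained by running the model. Put $\Pi(X)=X$ for $X\in\mathcal X$, and $\Pi(X)=0$ otherwise. At step $(k,t)$, model $i$ sets $\hat x(s)=x_k(s)$ for $s\le s_0:=\max\{t,\rho-1\}$, and

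$$
\hat x(s)=F_i\big(\Pi(\hat x(s-1),\dots,\hat x(s-\rho)),\,u_k(s-\rho),\,s-\rho\big),\qquad s_0<s<t+\rho.\tag{4}
$$

Its prediction of $x_k(t+\rho)$, as a function of the current input, is

$$
P_i^{k,t}(u)=F_i\big(\Pi(\hat x(t+\rho-1),\dots,\hat x(t)),\,u,\,t\big).\tag{5}
$$

By Assumptions 1 and 4, each $P_i^{k,t}$ is admissible for $r_k(t+\rho)$.

### C. Implicit AILC Design

**Proposition 2.** *Let $P_1,\dots,P_n$ be admissible for $r$, and let $0\le2E<\Delta$. There exists $u\in\mathcal U$ such that*

$$
\#\{i:\|y-P_i(u)\|\le E\}\le\Big(1-\frac1h\Big)n\qquad\text{for every }y\text{ with }\|y-r\|>E.\tag{6}
$$

*Proof:* See Appendix B.

The controller keeps a set $V_k$ of surviving models, with $V_1=\{1,\dots,N\}$. The input $u_k(t)$ is any point satisfying (6) for the maps $P_i^{k,t}$, $i\in V_k$, and $r=r_k(t+\rho)$.

### D. Model Elimination Scheme

If iteration $k$ does not fail at tolerance $E$, set $V_{k+1}=V_k$. Otherwise, let $t+\rho$ be the first instant with $\|e_k(t+\rho)\|>E$, and set

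$$
V_{k+1}=\big\{i\in V_k:\ \|x_k(t+\rho)-P_i^{k,t}(u_k(t))\|\le E\big\}.\tag{7}
$$

Only data recorded up to the first failure are used. The behavior of the models at large states therefore plays no role.

## IV. Convergence Analysis

Define the nondecreasing function $J_h$ by

$$
J_h(1)=0,\qquad J_h(n)=1+J_h\Big(\Big\lfloor\frac{(h-1)n}{h}\Big\rfloor\Big)\quad(n\ge2).
$$

Then $J_2(N)=\lfloor\log_2N\rfloor$, and $J_h(N)\le \ln N/\ln\frac{h}{h-1}\le h\ln N$.

**Theorem 1.** *Consider system (1) under Assumptions 1–4, with an $\varepsilon$-net of $N$ models. Suppose that $E=\Lambda(w+\varepsilon)$ satisfies*

$$
2E<\Delta,\qquad \bar r+2E\le M.\tag{8}
$$

*Under the scheme (4)–(7), all signals are bounded, and at most $J_h(N)$ iterations fail at tolerance $E$. In particular, $\limsup_{k\to\infty}\|e_k(t)\|\le E$ for all $t\in\{\rho,\dots,T\}$.*

*Proof:* See Appendix C.

For the globally invertible models of Remark 1, condition (8) can always be met if $\rho=1$, or if $L$ is a global constant. One chooses $\Delta$ and $M$ first, and $R$ afterwards. If $\rho\ge2$ and $L$ is only local, (8) holds for $M>\bar r$ and small $w+\varepsilon$.

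**Corollary 1.** *Under the conditions of Theorem 1, let $\varepsilon>0$ and let the models be $f(X,u,t,\theta(t))$ with $\theta(t)\in\Theta$. Here $\Theta$ is any subset of a Euclidean ball of radius $R_\theta$ in $\mathbb R^p$, and $f$ is $\ell$-Lipschitz in $\theta$ on $\mathcal X\times\mathcal U$. The net can be chosen so that at most*

$$
h\,p\,(T-\rho+1)\ln\big(1+2\ell R_\theta/\varepsilon\big)
$$

*iterations fail. If $\theta$ is known to be constant in time, the factor $T-\rho+1$ can be removed.*

The disturbance bound is unknown in [1]. This case can be handled by restarting, with only a crude upper bound on $w$ needed to choose $\Delta$ and $M$.

**Corollary 2.** *Let $w$ be unknown, let $\varepsilon,\delta>0$, and keep the other conditions of Theorem 1. Suppose (8) holds with $E^\ast=(1+\delta)\Lambda(w+\varepsilon)$ in place of $E$. In stage $j=0,1,\dots$, run the scheme with tolerance $\Lambda\varepsilon(1+\delta)^j$. When no model survives, restore all models and begin the next stage. Then at most*

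$$
\Big(1+\Big\lceil\frac{\ln(1+w/\varepsilon)}{\ln(1+\delta)}\Big\rceil\Big)\big(J_h(N)+1\big)
$$

*iterations fail at tolerance $E^\ast$.*

*Proof of Corollaries 1 and 2:* See Appendix D.

Unlike the bound in [1, Theorem 1], these tolerances do not depend on an initial parameter error. The next theorem shows that neither the count nor the factor $\Lambda$ can be improved in general.

**Theorem 2.**

1. *Use the maximum norm with $w\ge0$, or the Euclidean norm with $w>0$. For every $m$ and $N$, there is a class of $N$ models $F_i(x,u)=g_i(x)+u$, with $T=\rho=1$, that satisfies the conditions of Theorem 1 with $\varepsilon=0$. On this class, every deterministic controller can be forced to fail $J_h(N)$ times at tolerance $w$.*
2. *For the known system $x_k(t+\rho)=Lx_k(t+\rho-1)+u_k(t)+w_k(t)$ with $T\ge2\rho-1$, every deterministic controller can be forced to have an error of at least $\Lambda w$ in every iteration.*

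*Proof:* See Appendix E.

In these two norms, $J_h(N)$ is thus the exact worst-case number of failures over $N$-model classes. Tracking with $g_i(x)+u$ is the same problem as predicting $g_i(x)$. Hence non-affinity and an unknown control direction do not add a single failure to the worst case. Part 2 shows that $\Lambda w$ is optimal over the $L$-Lipschitz systems, although a particular system may allow a smaller error.

## V. Explicit AILC Design

In the maximum norm, an input satisfying (6) has a simple description. Let $G$ be the coordinatewise lower median of the surviving maps $P_i$. Any box containing more than half of the points $P_i(u)$ contains $G(u)$. Hence every solution of $G(u)=r$ satisfies (6).

If there is no solution, take a separating pair. At one of its points, at most half of the $P_i$ are at distance less than $\Delta$ from $G$. That point satisfies (6), because $2E<\Delta$.

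This rule still stores $N$ models. With a coin toss, the model bank can be replaced by any estimator. A *predictor* is a rule that uses past data to supply a continuous map $G_{k,t}:\mathcal B(R_t)\to\mathbb R^m$ before each step. The following assumption replaces Assumptions 1 and 3 and concerns only the true system.

**Assumption 5.** The map $F$ is continuous. Radii $R_0,\dots,R_{T-\rho}$ are known with the following property: if $u_k(s)\in\mathcal B(R_s)$ for all $s<t$, then $F(X_k(t),\cdot,t)$ is admissible for $r_k(t+\rho)$ with $R=R_t$.

**Remark 2.** Suppose the first inequality of (2) holds globally, and $\|F(X,u,t)\|\le\varphi(\|X\|,\|u\|)$ for a known nondecreasing $\varphi$ of arbitrary growth. Then Assumption 5 holds with $M_0=\bar r$ and

$$
R_t=\frac{\bar r+\varphi(M_t,0)+3\Delta}{d},\qquad M_{t+1}=\max\{M_t,\ \varphi(M_t,R_t)+w\}.
$$

*Probing Law*: If $G_{k,t}(u)=r_k(t+\rho)$ has a solution in $\mathcal B(R_t)$, apply it. Otherwise *probe*: toss a fair coin and apply one of the two points of a separating pair.

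Appendix A identifies the pair from $G_{k,t}$ and the design constants. All selections are made measurably. Disturbances may depend on the current input, but no signal depends on future coin tosses. Denote the model error by

$$
\mu_k(t)=\|F(X_k(t),u_k(t),t)-G_{k,t}(u_k(t))\|.
$$

**Theorem 3.** *Under Assumptions 2, 4 and 5, the probing law has the following properties for every predictor.*

1. *At each non-probing step, the tracking error equals the prediction error $x_k(t+\rho)-G_{k,t}(u_k(t))$.*
2. *Over the first $K$ iterations, the expected number of probes is at most twice the expected number of steps with $\mu_k(t)\ge\Delta$. Almost surely, if there are only finitely many such steps in all, there are only finitely many probes.*
3. *If $\|F(X_k(t),u_k(t),t)-r_k(t+\rho)\|\le B$ at all steps, then*

$$
\mathbb E\sum_{k\le K,\,t}\|F(X_k(t),u_k(t),t)-r_k(t+\rho)\|^2\le\Big(1+\frac{2B^2}{\Delta^2}\Big)\,\mathbb E\sum_{k\le K,\,t}\mu_k(t)^2 .
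$$

*Proof:* See Appendix F.

We give two applications, both in the Euclidean norm. First, let $F=\theta(t)^\top f(X,u)$, where $f$ is known and continuous and $\theta(t)\in\mathbb R^{p\times m}$. Write $f_k=f(X_k(t),u_k(t))$ and $\varpi_k(t)=x_k(t+\rho)-\hat\theta_k(t)^\top f_k$. After each iteration, apply the standard dead-zone gradient law

$$
\hat\theta_{k+1}(t)=\hat\theta_k(t)+\Big(1-\frac{w}{\|\varpi_k(t)\|}\Big)_+\frac{f_k\,\varpi_k(t)^\top}{1+\|f_k\|^2},\tag{9}
$$

with no update if $\varpi_k(t)=0$. Let $G_{k,t}$ be given by (4)–(5) for the estimated model, with $\Pi$ omitted.

**Corollary 3.** *Suppose Assumptions 2, 4 and 5 hold, $\Delta>2w$, and either $\rho=1$ or $w=0$. For any initial estimate, the probing law with (9) almost surely probes finitely often and achieves $\limsup_{k\to\infty}\|e_k(t+\rho)\|\le w$ for all $t$.*

Next, consider zero-mean disturbances and arbitrary continuous models $F_1,\dots,F_N$.

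**Corollary 4.** *Suppose Assumptions 2, 4 and 5 hold, $\rho=1$, and $w_k(t)$ has zero mean given the past and $u_k(t)$. On the reachable states and inputs, let some $F_i$ be within $\varepsilon$ of $F$, and let all states, references and values of $F,F_1,\dots,F_N$ have norm at most $B/2$. Let $G_{k,t}$ be the average of the maps $F_i(X_k(t),\cdot,t)$ with weights proportional to $\exp(-S_i/2B^2)$, where $S_i$ is the past cumulative squared prediction error of $F_i$. Then*

$$
\mathbb E\sum_{k\le K,\,t}\big(\|e_k(t+1)\|^2-\|w_k(t)\|^2\big)\le\Big(1+\frac{2B^2}{\Delta^2}\Big)\big(2B^2\ln N+KT\varepsilon^2\big).
$$

*Proof of Corollaries 3 and 4:* See Appendix G.

For a Lipschitz parameterization as in Corollary 1, the choice $\varepsilon=K^{-1/2}$ makes this regret logarithmic in $K$.

## VI. Examples

### A. A Non-Lipschitz System

The first simulation in [1] uses, over at most 50 steps, the model

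$$
F=\theta_1(t)\frac{x\sin x}{1+x^2}+\theta_2(t)e^{x/100}+\theta_3(t)u^3+\theta_4(t)(u+\arctan u).
$$

As its authors note, this system violates their Lipschitz assumption. Its parameters satisfy $\|\theta(t)\|\le4$, and its input gain is at least $0.7$.

Let $\Theta$ consist of all vectors of norm at most $4$ whose gain has modulus at least $0.7$. This set contains both control directions. With the net of Corollary 1, Theorem 1 guarantees that at most $200\log_2(1+8\ell/\varepsilon)$ iterations have an error above $w+\varepsilon$.

### B. Feasible Systems That Are Slow to Learn

**Theorem 4.** *Let $N\ge2$, $T=\rho=1$ and $r_k\equiv0$, and use the Euclidean norm. In each case below there are $N$ models, each mapping the inputs onto the output space, with the following property. Every deterministic controller has $\|e_k(1)\|\ge1$ in at least $N-1$ iterations, for some model and some disturbance bounded by $w$. For every randomized controller, the corresponding expected number is at least $(N-1)/2$.*

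1. *There are two inputs and two outputs, $w=0$, and the models are continuous and proper, of topological degree one.*
2. *There are $m\ge2$ inputs and one output, $w\in(0,1)$ is arbitrary, and the models are smooth with $\sqrt3/2\le\|\nabla F_j\|\le C_N$ everywhere, for a constant $C_N$. If $N\le e^{m/16}$, one may take $C_N=41$.*

*Proof:* See Appendix H.

In both cases the median predictor, with elimination, makes at most $\log_2N$ mistakes at tolerance $w$. Tracking can therefore require exponentially more failures than prediction once Assumption 1 is dropped. In part 2, this happens although the gain never degenerates.

## VII. Conclusions

For square non-affine systems with known bounds, invertibility of each candidate model makes learning to track no harder than learning to predict, in the worst case over finite classes. The reason is that an unsolvable estimate can be refuted with two inputs. Surjectivity, or a full-rank gain with redundant inputs, does not give this property.

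The minimax scheme stores a net whose size is exponential in the number of parameters, and we make no claim of polynomial running time. Efficient implementations, and the exact cost of each redundant input, remain open.

## Appendix

We use two classical results.

*Borsuk's theorem* [17, Section 4]. If $H:\mathcal U\to\mathbb R^m$ is continuous and its restriction to $\partial\mathcal U$ is homotopic, within $\mathbb R^m\setminus\{0\}$, to an odd map, then $H$ has a zero.

*Helly's theorem.* A finite family of convex sets in $\mathbb R^m$ has a common point if every $m+1$ or fewer of them do. For axis-parallel boxes, pairwise intersection suffices.

### A. Proof of Proposition 1

*Type A.* If $\|G(0)-r\|\ge dR-2\Delta$, then $(0,0)$ is separating, by the second inequality of (2). Suppose then that $\|G(0)-r\|<dR-2\Delta$. We claim that there are $u\in\partial\mathcal U$ and $s\in[0,1]$ with

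$$
\|G(u)-G(-su)\|\le dR-2\Delta.\tag{10}
$$

Assume not. As in the degree-theoretic proof of invariance of domain, $G(u)-G(-su)$ is then a nonvanishing homotopy on $\partial\mathcal U$ between $G(u)-G(0)$ and the odd map $G(u)-G(-u)$. Moreover, on $\partial\mathcal U$,

$$
\|G(u)-G(0)\|>dR-2\Delta>\|G(0)-r\|.
$$

So $G(u)-G(0)+s(G(0)-r)$ is a nonvanishing homotopy between $G(u)-G(0)$ and $G(u)-r$. By Borsuk's theorem $G$ attains $r$, a contradiction. This proves (10).

If an admissible $P$ were at distance less than $\Delta$ from $G$ at both $u$ and $-su$, then (10) would give

$$
\|P(u)-P(-su)\|<dR\le d\|u+su\|.
$$

This contradicts (2), so $(u,-su)$ is separating.

*Type B.* Write

$$
2(G(u)-r)=[G(u)-G(-u)]+[G(u)+G(-u)-2r].
$$

If the first bracket had strictly larger norm than the second on all of $\partial\mathcal U$, shrinking the second to zero would give a nonvanishing homotopy to an odd map. Then $G$ would attain $r$. Hence some $u\in\partial\mathcal U$ satisfies

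$$
\|G(u)-G(-u)\|\le\|G(u)+G(-u)-2r\|.
$$

Any $P$ at distance less than $\Delta$ from $G$ at both $\pm u$ then violates (3). Thus $(u,-u)$ is separating. ∎

### B. Proof of Proposition 2

Suppose that no input satisfies (6). We construct a continuous map that avoids $r$ and has no separating pair.

*Step 1: local majorities.* For each $u\in\mathcal U$ there is $y_u$ with $\|y_u-r\|>E$ such that

$$
S_u=\{i:\|y_u-P_i(u)\|\le E\}
$$

has more than $(1-1/h)n$ elements. Let $K_u$ be an open ball centered at $y_u$ whose radius lies strictly between $E$ and $\min\{\|y_u-r\|,\Delta/2\}$. Then $r\notin K_u$, and any two points of $K_u$ are less than $\Delta$ apart.

By continuity, $u$ has a closed neighborhood $C_u$ in $\mathcal U$ on which $P_i\in K_u$ for all $i\in S_u$. Finitely many of these neighborhoods cover $\mathcal U$. Index them, with their associated data, as $(C_j,K_j,S_j)$.

*Step 2: common points.* For $v\in\mathcal U$, put

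$$
I(v)=\{j:v\in C_j\},\qquad K(v)=\bigcap_{j\in I(v)}K_j .
$$

Each $S_j$ omits fewer than $n/h$ indices, so any $h$ or fewer of these sets share an index $i$. If they are indexed by elements of $I(v)$, the corresponding balls all contain $P_i(v)$. By Helly's theorem, the convex set $K(v)$ is nonempty.

*Step 3: a continuous selection.* Choose $g_v\in K(v)$, and let

$$
O_v=\mathcal U\setminus\bigcup_{j\notin I(v)}C_j .
$$

This is a relatively open neighborhood of $v$. For $v'\in O_v$ we have $I(v')\subseteq I(v)$, and hence $g_v\in K(v')$. Take a partition of unity $(\lambda_l)$ subordinate to a finite subcover $(O_{v_l})$, and put $G=\sum_l\lambda_lg_{v_l}$. Then $G$ is continuous. By convexity, $G(v)\in K(v)$ for every $v$. In particular, $G$ avoids $r$.

*Step 4: contradiction.* Proposition 1 provides a separating pair $(u',u'')$. Choose $j'\in I(u')$ and $j''\in I(u'')$. Since $h\ge2$, the sets $S_{j'}$ and $S_{j''}$ share an index $i$. Both $P_i(u')$ and $G(u')$ lie in $K_{j'}$, and both $P_i(u'')$ and $G(u'')$ lie in $K_{j''}$. So the admissible map $P_i$ is at distance less than $\Delta$ from $G$ at both points, a contradiction. ∎

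### C. Proof of Theorem 1

Let $F_{i^\circ}$ be a net element within $\varepsilon$ of $F$. We first show that it is never eliminated.

Suppose $i^\circ\in V_k$ and iteration $k$ first fails at time $t+\rho$. Then $\|x_k(s)\|\le\bar r+E$ for all $s<t+\rho$. Consider the estimates (4) of model $i^\circ$, and put $\hat x(t+\rho)=P^{k,t}_{i^\circ}(u_k(t))$. Let $\Lambda_0=0$ and $\Lambda_j=1+L\Lambda_{j-1}$. This sequence is nondecreasing, and $\Lambda_\rho=\Lambda$. We claim that

$$
\|\hat x(s_0+j)-x_k(s_0+j)\|\le\Lambda_j(w+\varepsilon),\qquad 0\le j\le t+\rho-s_0\le\rho .
$$

The estimates are exact up to time $s_0$. Assume the claim for all indices below $j$. The estimates used to compute $\hat x(s_0+j)$ are then within $\Lambda_{j-1}(w+\varepsilon)\le E$ of the true states. By (8), both the true and the estimated tuple lie in $\mathcal X$, so $\Pi$ is inactive. Assumptions 2 and 3 bound the new error by

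$$
w+\varepsilon+L\Lambda_{j-1}(w+\varepsilon)=\Lambda_j(w+\varepsilon).
$$

This proves the claim. Its last case shows that $i^\circ$ passes the test (7).

Thus $V_k$ is never empty, and Proposition 2 defines the input at every step. At a failure, (6) with $y=x_k(t+\rho)$ gives

$$
1\le|V_{k+1}|\le\lfloor(1-1/h)|V_k|\rfloor .
$$

This can occur at most $J_h(N)$ times.

Finally, the inputs, disturbances and initial states are bounded, and $F$ is continuous. Induction over the finite horizon bounds the states uniformly in $k$. ∎

### D. Proof of Corollaries 1 and 2

By volume comparison, a maximal $(\varepsilon/\ell)$-separated subset of $\Theta$ has at most $(1+2\ell R_\theta/\varepsilon)^p$ points. It is an $(\varepsilon/\ell)$-net of $\Theta$. Using it at each of the $T-\rho+1$ instants, or once for a constant parameter, proves Corollary 1.

For Corollary 2, let $j^\ast=\lceil\ln(1+w/\varepsilon)/\ln(1+\delta)\rceil$. Then

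$$
w+\varepsilon\le\varepsilon(1+\delta)^{j^\ast}\le(1+\delta)(w+\varepsilon).
$$

Stage $j^\ast$ is the scheme of Theorem 1 with a valid disturbance bound, so it never ends. In each stage $j\le j^\ast$, Proposition 2 applies, and the surviving set shrinks as in Appendix C at each failure at that stage's tolerance. There are at most $J_h(N)+1$ such failures per stage. Every failure at tolerance $E^\ast$ is among them. ∎

### E. Proof of Theorem 2

*Part 1.* We first find points $a_1,\dots,a_h$ and $y_1,\dots,y_h$ such that

$$
\|y_j-a_l\|\le w\quad(l\ne j),\qquad \max_j\|u+y_j\|>w\quad\text{for all }u.\tag{11}
$$

For the maximum norm, take $y_1=a_2=z$ and $y_2=a_1=-z$, where $\|z\|>w$.

For the Euclidean norm, let $v_1,\dots,v_{m+1}$ be the unit vertices of a regular simplex centered at the origin, so that $v_j^\top v_l=-1/m$ for $j\neq l$. Put

$$
s=w\Big(1+\frac1{2m^2}\Big),\qquad y_j=-sv_j,\qquad a_j=\frac sm v_j .
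$$

For $l\ne j$, we have $\|y_j-a_l\|^2=s^2(1-m^{-2})\le w^2$. The average of $\|u+y_j\|^2$ over $j$ is $\|u\|^2+s^2>w^2$. So (11) holds.

Assign distinct initial states $\xi_c\in\mathcal B(\bar r)$ to the labelings $c:\{1,\dots,N\}\to\{1,\dots,h\}$. Choose bounded continuous maps $g_i$ with $g_i(\xi_c)=a_{c(i)}$. The conditions of Theorem 1 hold with type A, $d=1$, and suitable $\Delta,M,R$.

Take $r_k\equiv0$. The adversary keeps a set of $n$ models consistent with the data, starting with all $N$. While $n\ge2$, it presents a state $\xi_c$ for which no label is carried by more than $\lceil n/h\rceil$ of these models. Given the input $u$, it returns an output $u+y_j$ of norm greater than $w$, which is a failure.

By (11), this output is consistent with every model whose label is not $j$. Hence at least

$$
n-\lceil n/h\rceil=\lfloor(h-1)n/h\rfloor\ge1
$$

models remain. The process lasts at least $J_h(N)$ iterations. Any remaining model, with its residuals as disturbances, reproduces the whole run.

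*Part 2.* The inputs $u_k(0),\dots,u_k(\rho-1)$ are chosen before any disturbed state of iteration $k$ is measured. Therefore

$$
e_k(2\rho-1)=z+\sum_{j=0}^{\rho-1}L^jw_k(\rho-1-j),
$$

where $z$ does not depend on these disturbances. Set them all equal to $wv$, or all equal to $-wv$, for a unit vector $v$. One of the two choices gives an error of norm at least $\Lambda w$. ∎

### F. Proof of Theorem 3

Part 1 holds because $G_{k,t}(u_k(t))=r_k(t+\rho)$ at a non-probing step.

Condition on everything that precedes the coin toss at step $(k,t)$. This fixes $X_k(t)$, the reference and $G_{k,t}$. By Assumption 5, the true input map is admissible. At a probing step, at least one point of the separating pair therefore gives $\mu_k(t)\ge\Delta$. Hence

$$
\mathbb P\big(\mu_k(t)\ge\Delta\mid\text{past}\big)\ge\tfrac12\,\mathbf 1\{\text{step }(k,t)\text{ is a probe}\}.
$$

Summing and taking expectations proves the first claim of part 2. If there are infinitely many probes, these conditional probabilities have an infinite sum. Lévy's conditional Borel–Cantelli lemma then gives $\mu_k(t)\ge\Delta$ infinitely often, almost surely. This proves the second claim.

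In part 3, a non-probing step contributes exactly $\mu_k(t)^2$ to the left side, and a probe contributes at most $B^2$. By part 2, the expected number of probes is at most $2\Delta^{-2}\,\mathbb E\sum\mu_k(t)^2$. The bound follows. ∎

### G. Proof of Corollaries 3 and 4

*Corollary 3.* Let $\tilde\theta_k=\hat\theta_k(t)-\theta(t)$, so that $\tilde\theta_k^\top f_k=w_k(t)-\varpi_k(t)$. Expanding (9) in the Frobenius norm gives

$$
\|\tilde\theta_{k+1}\|_F^2-\|\tilde\theta_k\|_F^2\le-\frac{(\|\varpi_k(t)\|-w)_+^2}{1+\|f_k\|^2}.
$$

The inputs are bounded by design. As in Appendix C, the states and the regressors $f_k$ are bounded too. Thus, for every sequence of coin tosses, the estimates are bounded and $\limsup_k\|\varpi_k(t)\|\le w$.

If $\rho=1$, the prediction error is $\varpi_k(t)$. If $w=0$, each state estimate, including the final prediction, satisfies

$$
\hat x(s)-x_k(s)=\hat\theta_k(s-\rho)^\top\big[f(\hat X,u_k(s-\rho))-f(X_k(s-\rho),u_k(s-\rho))\big]-\varpi_k(s-\rho),
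$$

where $\hat X=(\hat x(s-1),\dots,\hat x(s-\rho))$. Since $f$ is uniformly continuous on compact sets, induction on $s$ shows that these differences tend to zero as $k\to\infty$.

In both cases, the norm of the prediction error has upper limit at most $w$. Hence $\limsup_k\mu_k(t)\le2w<\Delta$. Parts 1 and 2 of Theorem 3 complete the proof.

*Corollary 4.* The function $g\mapsto\exp(-\|x-g\|^2/2B^2)$ is concave on $\{g:\|x-g\|\le B\}$. For such a loss, the cumulative loss of the exponentially weighted average exceeds that of any $F_i$ by at most $2B^2\ln N$ [18, Section 3.3].

Apply this to the model within $\varepsilon$ of $F$ and take expectations. The zero-mean property cancels the disturbance terms and leaves

$$
\mathbb E\sum\mu_k(t)^2\le2B^2\ln N+KT\varepsilon^2 .
$$

The same property gives

$$
\mathbb E\big(\|e_k(t+1)\|^2-\|w_k(t)\|^2\big)=\mathbb E\|F(X_k(t),u_k(t),t)-r_k(t+1)\|^2 .
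$$

Now apply part 3 of Theorem 3. ∎

### H. Proof of Theorem 4

In each case we construct models $F_j(u)$, a map $G$ with $\|G\|\ge1$, and pairwise disjoint sets $\Omega_j$ such that $\|F_j-G\|\le w$ outside $\Omega_j$.

This suffices. Under model $j$, let the disturbance make the output equal to $G(u)$ whenever $u\notin\Omega_j$. Fix the controller's random seed and run it against $G$. The run under model $j$ coincides with this run until the input first enters $\Omega_j$, and every earlier iteration has an error of at least one.

The finite entry times are distinct for distinct $j$. When sorted, the $N$ failure counts are therefore at least $0,1,\dots,N-1$. Taking the maximum proves the deterministic claim. Averaging over $j$ and the seed proves the randomized one.

*Part 1.* Identify $\mathbb R^2$ with $\mathbb C$, and write $u=se^{\mathrm i\phi}$ with $\phi\in[0,2\pi]$. Put

$$
F_j(u)=1+se^{\mathrm i\psi_j(\phi)},\qquad \psi_j(\phi)=\min\{(N\phi-2\pi(j-1))_+,\ 2\pi\}.
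$$

Each $F_j$ is continuous, proper, onto and of degree one. Outside the open sector $\Omega_j=\{s>0,\ 2\pi(j-1)/N<\phi<2\pi j/N\}$, it equals $G(u)=1+|u|$.

*Part 2.* Choose distinct unit vectors $v_1,\dots,v_N$. Let

$$
\gamma=\max_{j\ne l}\tfrac12\|v_j+v_l\|<1,\qquad\beta\in(\gamma,1),\qquad A=\frac2{1-\beta}.
$$

For $\lambda>0$, let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,0]$, $0\le\zeta'\le1$, and $\zeta'=1$ on $[\lambda,\infty)$. Define

$$
S(u)=\sqrt{\lambda^2+\|u\|^2},\qquad s_j(u)=v_j^\top u+5\lambda-\beta S(u),
$$

$$
G=1+S,\qquad F_j=G-A\zeta(s_j).
$$

The model $F_j$ tends to $+\infty$ along $-v_j$ and to $-\infty$ along $v_j$, so it is onto.

We next bound its gradient. Put $q=u/S$, $\tau=\lambda/S$ and $a=A\zeta'(s_j)$. Then $\|q\|^2=1-\tau^2$ and

$$
\nabla F_j=(1+a\beta)q-av_j ,
$$

so $\|\nabla F_j\|\le1+2A$. If $s_j\ge\lambda$, then $a=A$ and $\|\nabla F_j\|\ge A-(1+A\beta)=1$.

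If $s_j<\lambda$, then $-1<v_j^\top q<\beta-4\tau$. This forces $\tau<1/2$, so $\|q\|>\sqrt3/2$. Moreover,

$$
q^\top\nabla F_j=\|q\|^2+a\big(\beta\|q\|^2-v_j^\top q\big)\ge\|q\|^2+a\tau(4-\beta\tau)\ge\|q\|^2 .
$$

Hence $\|\nabla F_j\|\ge\sqrt3/2$ everywhere.

Let $\Omega_j=\{u:A\zeta(s_j(u))>w\}$. If $s_j(u)>0$ and $s_l(u)>0$ with $j\ne l$, adding the two inequalities gives $S(u)<5\lambda/(\beta-\gamma)$. At such a point,

$$
A\zeta(s_j)\le A(S+5\lambda)\le5A\lambda\Big(1+\frac1{\beta-\gamma}\Big),
$$

which is at most $w$ for small $\lambda$. For such $\lambda$, the sets $\Omega_j$ are disjoint.

Finally, suppose $N\le e^{m/16}$, and draw the $v_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, $\mathbb P(v_j^\top v_l>1/2)\le e^{-m/8}$ for $j\ne l$. A union bound gives a choice with all these inner products at most $1/2$. Then $\gamma\le\sqrt3/2$, and we may take $\beta=0.9$, $A=20$ and $C_N=41$. ∎
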